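# BLURRING THE PATH: HOW MANY SEMANTIC PATHS DOES PRIOR ADAPTATION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive-PFN changes the prior of a frozen Prior-Data Fitted Network by reweighting predictions conditioned on *semantic paths*. Each path costs one network evaluation, and the user decides what a path records. We ask how few paths suffice when that decision is made optimally. The optimal orders are attained by noisy labels of the simulator's choices, and deterministic labels cannot attain them. For $d$ prior-shift features, log-weight spread $\omega$ and total-variation error $\varepsilon=e^{-\ell}$, the worst-case number of paths has order $(\sqrt{\omega\ell}+\ell/\log(e+\ell/\omega))^d$ at fixed $d$. Deterministic labels can require order $\varepsilon^{-d}$. At fixed accuracy and arbitrary $d$, the logarithm of the number of paths has order $d\log(1+\sqrt{\Delta/d})$, where $\Delta$ is the Kullback–Leibler diameter of the allowed priors. For a Gaussian prior and tilts of norm at most $r$, with $1\ll r\ll\sqrt d$, there is a sharp threshold at $\exp\{(1+o(1))r\sqrt d\}$ paths. The general high-dimensional bound follows from an inequality with optimal constant: a $d$-dimensional log-bilinear law at Jeffreys divergence $J$ from independence has Wyner common information at most $\sqrt{dJ}$.

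## 1 INTRODUCTION

A Prior-Data Fitted Network (PFN) is trained on simulated tasks to output the Bayesian predictive distribution of a target $y$, given a query $x$ and a data history $D$ (Müller et al., 2022). Its prior is fixed during training. Adaptive-PFN (Anonymous, 2027) lifts this restriction by exposing some of the simulator's latent choices as a semantic path $M$. A network $T_1$ infers $M$, and a network $T_2$ predicts given $M$. When deployment tilts the prior by $e^{\eta^\top s(M)}$, the method samples $S$ paths from $T_1$, evaluates $T_2$ at each, and reweights the results.

That work lists the repeated evaluations of $T_2$ among its limitations and gives no rate in $S$. The cost can be large. If a tilt multiplies the weight of a path of probability $e^{-\omega}$ by $e^{\omega}$, about $e^\omega$ samples are needed just to encounter it. We ask how small $S$ can be if we are free to choose what the networks expose.

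The obvious candidate is the sufficient statistic $s(M)$, or a discretization of it. There is a better choice. Consider regression with $y=\beta x+\text{noise}$, where deployment tilts the slope $\beta\in[0,1]$ by $e^{\eta\beta}$ and $|\eta|\le r$. Train both networks with a count $W\sim\mathrm{Poisson}(r\beta)$ in place of the slope. Since
$$\mathbb E\big[(1+\eta/r)^W\mid\beta\big]=e^{\eta\beta},$$
reweighting the count reproduces every allowed tilt exactly. The count does not determine the slope, and only a few of its values carry appreciable mass.

We determine how far such blurring can go:

- **Few features.** At fixed $d$, we find the worst-case number of paths up to a constant factor, jointly in the size of the tilt and the accuracy. It is polylogarithmic in $1/\varepsilon$ (Section 3).
- **Many features.** At fixed accuracy, we find its logarithm up to a factor independent of the dimension and the shift. For bounded shifts, noise lowers the count from $e^{\Omega(d)}$ to $e^{O(\sqrt d)}$ (Section 4.1).
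- **The leading constant.** For a Gaussian prior, the original Monte Carlo rule applied to a blurred path has the best possible exponent (Section 4.2).

Appendix A relates these results to approximate sufficiency, importance sampling and common information. Appendix B contains the proofs.

## 2 RANDOM LABELS AS SEMANTIC PATHS

### 2.1 THE PRIOR-SHIFT MODEL

We use the model of Anonymous (2027), on standard Borel spaces and with a fixed query $x$. A *shift family* consists of a training prior $p_0$, features $s(M)\in\mathbb R^d$, and a set $\Theta\ni0$ of allowed tilts:
$$p_\eta(dm)=\rho_\eta(m)\,p_0(dm),\qquad \rho_\eta(m)=e^{\eta^\top s(m)-A(\eta)} .$$
We assume that $s(M)$ has finite variance under each $p_\eta$. A *simulator* is a conditional law of $(D,y)$ given $M$. It is the same in training and deployment.

We measure the size of a family by its *spread* or by its *diameter*:
$$\omega=\sup_{\eta\in\Theta}\omega_s(\eta),\quad\text{where }\omega_s(v)=\sup_m v^\top s(m)-\inf_m v^\top s(m);\qquad \Delta=\sup_{\eta,\eta'\in\Theta}\mathrm{KL}(p_\eta\|p_{\eta'}).$$
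The diameter can be finite when the features are unbounded.

### 2.2 EXPOSING A LABEL

A *label* $W$ is drawn from a chosen distribution given $M$, conditionally independently of $(D,y)$. It is *deterministic* if it is a function of $s(M)$. Attaching a label leaves the law of the training data unchanged.

We take both networks at their population targets. Thus $T_1(dw\mid D)$ and $T_2(dy\mid x,D,w)$ are conditional laws under the training distribution. Given weights $\alpha_\eta(w)\ge0$, the adapted predictor is
$$q_\eta(dy\mid x,D)\ \propto\ \int T_2(dy\mid x,D,w)\,\alpha_\eta(w)\,T_1(dw\mid D).\tag{1}$$
Its Monte Carlo version draws $W_1,\dots,W_S$ independently from $T_1(\cdot\mid D)$ and returns
$$\widehat q_\eta(dy\mid x,D)\ \propto\ \sum_{j=1}^S\alpha_\eta(W_j)\,T_2(dy\mid x,D,W_j).\tag{2}$$
Adaptive-PFN is the case $W=M$ with $\alpha_\eta=e^{\eta^\top s}$.

### 2.3 COUNTING PATHS

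An *$S$-path predictor* uses $(x,D)$, but not $\eta$, to produce a possibly random list of $S$ predictive distributions. It then receives $\eta$ and returns a convex combination of the list. This covers Equation 2 for every label, and Equation 1 for a label with $S$ values. The *error* of a predictor $\widehat q$ is
$$\sup_{\eta\in\Theta}\ \mathbb E\,\mathrm{TV}\big(p_\eta(\cdot\mid x,D),\ \widehat q_\eta(\cdot\mid x,D)\big),$$
where the expectation is over the deployment history and the list.

Our labels depend only on the shift family and work for every simulator. Our lower bounds use the *revealing simulator*, in which $D$ is empty and $y=M=s(M)$. This is noiseless linear regression, predicted jointly at the $d$ coordinate queries.

## 3 LOW-DIMENSIONAL TILTS

We first fix the number of features. Below, $c_d$ and $C_d$ are positive constants depending only on $d$, and $c$ and $C$ are absolute.

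**Theorem 1** (Number of paths in fixed dimension)**.** *Let $\omega\ge1$, $0<\varepsilon\le1/32$, $\ell=\log(1/\varepsilon)$, and*
$$k=\sqrt{\omega\ell}+\frac{\ell}{\log(e+\ell/\omega)} .$$

*(a) Every shift family of spread at most $\omega$ has a label with at most $C_dk^d$ values for which Equation 1 has error at most $\varepsilon$.*

*(b) For some such family and simulator, every $S$-path predictor with error at most $\varepsilon$ has $S\ge c_dk^d$.*

*(c) For some family of spread 1 and some simulator, every such predictor whose list consists of $T_2$ outputs for a deterministic label has $S\ge c_d\varepsilon^{-d}$.*

The labels in (a) are explicit. For $\ell\le\omega$ we add Gaussian noise supported on a lattice, and for $\ell\ge\omega$ we use Poisson counts. In both cases $T_1$ is an ordinary classifier and the mixture is enumerated, so there is no sampling error. The same $T_2$ outputs serve every tilt, including one estimated later from deployment data. Lemma 5 converts the guarantee into a bound on log-loss regret.

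## 4 HIGH-DIMENSIONAL TILTS

### 4.1 A SQUARE-ROOT LAW

The labels of Theorem 1 have exponentially many values in $d$. For a shift of bounded diameter, far fewer are needed. The *Gaussian family of radius $r$* has $p_0=\mathcal N(0,I_d)$, $s(m)=m$ and $\Theta=\{|\eta|\le r\}$. Its diameter is $2r^2$.

**Theorem 2** (Number of paths in any dimension)**.** *Let $\Gamma=d\log(1+\sqrt{\Delta/d})$.*

*(a) Let $\Delta\ge1$ and $0<\varepsilon<1$. Every shift family of diameter at most $\Delta$ has a label with at most $\exp(C\Gamma/\varepsilon)$ values for which Equation 1 has error at most $\varepsilon$.*

*(b) There is an absolute $\Delta_0$ such that, for the Gaussian family of diameter $\Delta\ge\Delta_0$ and the revealing simulator, error below $1/2$ requires $\log S\ge c\Gamma$.*

*(c) For the Gaussian family of radius 1 and the revealing simulator, error at most $1/50$ with a deterministic label requires $\log(S+1)\ge d/22$.*

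The exponent $\Gamma$ has order $\sqrt{d\Delta}$ for $\Delta\le d$ and order $d\log(\Delta/d)$ for $\Delta\ge2d$. Part (a) needs no independence, log-concavity or bound on the covariance of the features.

To prove (a), we treat the tilt as random and look for a variable that makes the tilt and the task conditionally independent. The least information such a variable must carry is the common information of Wyner (1975):
$$\mathsf C(X;Y)=\inf\{I(W;X,Y):\ X\text{ and }Y\text{ are independent given }W\}.$$
Define $\varphi(t)=\sqrt t$ for $t\le\frac14$, and $\varphi(t)=\frac12+\frac12\log(2t+\frac12)$ for $t\ge\frac14$.

**Theorem 3** (Common information of log-bilinear laws)**.** *Let $(X,Y)\in\mathbb R^d\times\mathbb R^d$ have finite second moments and a law of the form $e^{x^\top y}\alpha(dx)\beta(dy)$, for $\sigma$-finite measures $\alpha,\beta$. Put $J=\operatorname{tr}\operatorname{Cov}(X,Y)$. Then*
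$$\mathsf C(X;Y)\ \le\ d\,\varphi(J/d)\ \le\ \min\Big\{\sqrt{dJ},\ \ \tfrac{2}{\sqrt3}\,d\operatorname{arsinh}\sqrt{J/d}\Big\}.\tag{3}$$

Here $J$ equals the Jeffreys (symmetrized KL) divergence between the joint law and the product of its marginals.

The bound is nearly attained. A Gaussian pair with correlation $\gamma\in(0,1)$ has $\mathsf C=\frac12\log\frac{1+\gamma}{1-\gamma}$ (Xu et al., 2016) and $J=\gamma^2/(1-\gamma^2)$. Both quantities add over independent pairs, so $d$ such pairs give $\mathsf C=d\operatorname{arsinh}\sqrt{J/d}$. The bound $d\varphi(J/d)$ is therefore asymptotically exact both as $J/d\to0$ and as $J/d\to\infty$. For every $d$ and $J$, it is within a factor $2/\sqrt3<1.16$ of the best possible.

### 4.2 THE SHARP EXPONENT

When the features have a known scale, Gaussian noise gives an explicit label for the original Monte Carlo rule.

**Theorem 4** (Monte Carlo with a blurred path)**.**

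*(a) Let $r,R>0$, $0<\varepsilon<1$ and $\ell=\log(1/\varepsilon)$. Suppose every $\eta\in\Theta$ satisfies $|\eta|\le r$ and $p_\eta(|s|>R\text{ or }\log\rho_\eta>L)\le\varepsilon$. Take*
$$W=s(M)+\sqrt{R/r}\,Z,\qquad Z\sim\mathcal N(0,I_d),\qquad\alpha_\eta(w)=e^{\eta^\top w}.$$
*Then Equation 1 is exact, and Equation 2 has error at most $11\varepsilon$ whenever*
$$\log S\ge rR+L+\sqrt{8rR\ell}+5\ell .$$

*(b) Consider the Gaussian family with $r\to\infty$ and $r/\sqrt d\to0$, and fix $\theta\in(0,1)$. If $\log S\ge(1+\theta)r\sqrt d$, the rule in (a) achieves error tending to 0 for every simulator. If $\log S\le(1-\theta)r\sqrt d$, every $S$-path predictor has error tending to 1 for the revealing simulator.*

The label in (b) is very noisy. Each coordinate has signal variance 1 and noise variance about $\sqrt d/r$. With no noise, Equation 2 returns an atomic law for the revealing simulator and has error 1 for every $S$.

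## 5 LIMITATIONS AND CONCLUSION

A semantic path need not identify the simulator's choices for reweighting to be correct, and blurring it can reduce the number of evaluations exponentially. The label must be chosen before training. Our analysis assumes exact networks, and large weights may amplify the errors of trained ones. The lower bounds are worst-case over simulators and do not cover networks that take $\eta$ as an input. We have not determined the optimal dependence on $\varepsilon$ in Theorem 2, or whether the factor $2/\sqrt3$ in Theorem 3 can be replaced by 1.

## APPENDIX ROADMAP

| Appendix | Contents |
|---|---|
| A | Related work |
| B.1 | Reweighting, sampling, and two reductions for lower bounds |
| B.2–B.5 | Proofs of Theorems 1, 3, 4 and 2, in that order |

## A RELATED WORK

**Test-time prior adaptation.** The two-network construction and the log-weight spread are due to Anonymous (2027), whose theorem bounds the cost of estimating $\eta$. That a linear tilt passes through Gaussian noise is standard. Zhao et al. (2026) use such identities for prior adaptation, and Karczewski et al. (2026) use exponential-family noising for reward tilting. Our contribution is to optimize the number of components.

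**Approximate sufficiency.** The closest precedent for Theorem 1 is Hayashi & Tan (2018). They show that $n$ samples from a fixed regular $d$-parameter family can be compressed to $(d/2+o(1))\log n$ nats with vanishing error, and that this is optimal. This corresponds to $\omega\propto n$. Theorem 1 is nonasymptotic and uniform over base measures. It determines the count itself, including its dependence on accuracy. The quantity $k$ is also the optimal degree for approximating an exponential by a polynomial (Aggarwal & Alman, 2022). Ma et al. (2025) obtain related rates, and use spectral lower bounds, for approximating one Gaussian mixture by a finite one.

**Importance sampling and common information.** Lemma 6 is a version of Wyner's soft-covering argument, with the truncation used by Chatterjee & Diaconis (2018). Yu & Tan (2022) survey common information, its link to nonnegative rank, and strong converses for a fixed memoryless source. In Theorem 4(b), the correlation per coordinate instead tends to zero. Huang et al. (2020) express common information as a nuclear norm in a local regime. Cauchy–Schwarz then suggests the bound $\sqrt{dJ}$, which Theorem 3 establishes globally.

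**Measure decompositions.** Removing a quadratic interaction by observing a Gaussian variable is the Hubbard–Stratonovich transform; see Koehler et al. (2022). Its infinitesimal form is stochastic localization, which Eldan (2020) uses to obtain decompositions with cost bounded by a log-determinant of the covariance. We use the same observation step, directed along a pair of canonical variates. The resulting bound does not involve the marginal covariances. Square-root exponents also arise in communication problems (Raz, 1999) and for rectangles in low-rank matrices (Lovett, 2016; Hunter et al., 2024). In our setting only the logarithm of the density has low rank.

## B THEORY AND PROOFS

### B.1 REWEIGHTING AND SAMPLING

Write $\widetilde P$ for the training law of $(M,W,D,y)$ multiplied by $\alpha_\eta(W)$ and normalized. Let $\widetilde p$ be its marginal for $M$.

**Lemma 5.** *Equation 1 is the Bayesian predictor under the prior $\widetilde p$, and its error at $\eta$ is at most $2\,\mathrm{TV}(p_\eta,\widetilde p)$. If $\mathrm{TV}(p_\eta,\widetilde p)\le\varepsilon$, the weights can be modified to give log-loss regret at most $2\varepsilon(1+\omega+\log(1/\varepsilon))$.*

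*Proof.* Weighting by a function of $W$ preserves the law of $(D,y)$ given $W$. By conditional independence, it also preserves the law of $(D,y)$ given $M$. The first fact shows that Equation 1 is $\widetilde P(dy\mid D)$. The second shows that this is the Bayesian predictor under $\widetilde p$.

The laws of $(D,y)$ under the two priors are within $\mathrm{TV}(p_\eta,\widetilde p)$, and so are the laws of $D$. The triangle inequality gives the error bound.

For the last claim, add a constant to the weights so that the prior becomes $p'=(1-\varepsilon)\widetilde p+\varepsilon p_0$. Then $dp_\eta/dp'\le B:=e^\omega/\varepsilon$. Since $t\log t\le(1+\log B)(t-1)_+$ on $[0,B]$, we get $\mathrm{KL}(p_\eta\|p')\le2\varepsilon(1+\log B)$. Data processing and the chain rule bound the expected predictive KL divergence by the same quantity. □

**Lemma 6.** *Let $\pi$ and $p$ be probability laws, and let $G\ge0$ satisfy $\int G(w,y)\,\pi(dw)=1$ for $p$-almost every $y$. Put $Q=G\cdot(\pi\otimes p)$. Draw $W_1,\dots,W_S$ independently from $\pi$, and let $q$ be the normalization of $\widehat p=S^{-1}\sum_jG(W_j,\cdot)\,p$. Then, for every $\tau$,*
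$$\mathbb E\,\mathrm{TV}(p,q)\le2Q(G>e^\tau)+\sqrt{e^\tau/S}.$$

*Proof.* We have $\mathrm{TV}(p,q)\le\|\widehat p-p\|_1$, with $q$ arbitrary if $\widehat p=0$. Split $G$ according to whether it exceeds $e^\tau$. The larger part contributes at most twice its mean to $\mathbb E\|\widehat p-p\|_1$. For each $y$, the smaller part has variance at most $e^\tau$, so it contributes at most $\sqrt{e^\tau/S}$. □

**Two reductions for lower bounds.** Suppose a predictor has error at most $\varepsilon$ for the revealing simulator, and fix a distribution over tilts. Since the list does not depend on $\eta$, some fixed list has average error at most $\varepsilon$. It therefore suffices to consider fixed lists.

If the label is deterministic, each member of the list is $p_0$ conditioned on a level set of the label. Null level sets give singular components. The absolutely continuous part of any mixture therefore has a density $q$ that is measurable with respect to a partition $\mathcal F$ with at most $S+1$ cells. With norms and conditional expectations under $p_0$, its error at $\eta$ is at least
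$$\tfrac12\|\rho_\eta-q\|_1\ \ge\ \tfrac14\big\|\rho_\eta-\mathbb E[\rho_\eta\mid\mathcal F]\big\|_1 .\tag{4}$$

### B.2 PROOF OF THEOREM 1

**Normalization.** Restrict to the span of $\Theta$ and discard directions in which $s$ is constant. This can only lower $d$, so assume that $\omega_s$ is a norm. John's theorem gives coordinates in which $\omega_s(v)\le|v|\le\sqrt d\,\omega_s(v)$. After subtracting one value of $s$, we have
$$|s|\le1,\qquad|\eta|\le r:=\sqrt d\,\omega .$$
By Lemma 5, it suffices to make $\mathrm{TV}(p_\eta,\widetilde p)\le\varepsilon/2$.

We make a label finite by merging its remote values into one value of weight zero. This conditions $\widetilde P$ on the retained values, so it changes $\widetilde p$ by at most the $\widetilde P$-probability of the merged ones.

**Part (a) when $\ell\ge\omega$.** Given $M$, draw independent $W_i\sim\mathrm{Poisson}(r(1+s_i))$, and set $\alpha_\eta(w)=\prod_i(1+\eta_i/r)^{w_i}$. Then
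$$P(w\mid M)\,\alpha_\eta(w)=e^{\eta^\top(\mathbf 1+s)}\prod_i\mathrm{Poisson}\big(w_i;(r+\eta_i)(1+s_i)\big).$$
Under $\widetilde P$, therefore, $M\sim p_\eta$ and each count is conditionally Poisson with mean at most $4r$. Hence $\widetilde P(\max_iW_i\ge n)\le d(4er/n)^n$.

Take $n=\lceil C_d\ell/\log(e+\ell/\omega)\rceil$. For large $C_d$ we have $n/(4er)\ge\sqrt{e+\ell/\omega}$, so this probability is at most $de^{-C_d\ell/2}\le\varepsilon/2$. The truncated label has $n^d+1$ values.

**Part (a) when $\ell\le\omega$.** Let $\sigma^2=1/r$ and $h=\sigma/(b\sqrt\ell)$, where $b$ is large in terms of $d$. Let $g$ be the $\mathcal N(0,\sigma^2I_d)$ density. Poisson summation gives, for every $a\in\mathbb R^d$,
$$\vartheta(a):=h^d\sum_{w\in h\mathbb Z^d}g(w-a)=\prod_{i=1}^d\sum_{j\in\mathbb Z}e^{-2\pi^2b^2\ell j^2}\cos\frac{2\pi ja_i}h\ \in\ \Big[1-\frac\varepsilon{20},\,1+\frac\varepsilon{20}\Big].$$
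On the lattice $h\mathbb Z^d$, take $P(w\mid M)=h^dg(w-s)/\vartheta(s)$ and $\alpha_\eta(w)=e^{\eta^\top w}$. Completing the square shows that $\widetilde p$ has density proportional to $\vartheta(s+\sigma^2\eta)/\vartheta(s)$ with respect to $p_\eta$. Thus $\mathrm{TV}(p_\eta,\widetilde p)\le\varepsilon/4$.

Under $\widetilde P$ and given $M$, the label is a lattice Gaussian centered at $a=s+\sigma^2\eta$, where $|a|\le2$. It satisfies
$$\mathbb E\,e^{t^\top(W-a)}=e^{\sigma^2|t|^2/2}\,\frac{\vartheta(a+\sigma^2t)}{\vartheta(a)}\le2e^{\sigma^2|t|^2/2}.$$
So $\|W-a\|_\infty$ exceeds $b\sigma\sqrt\ell$ with probability at most $4de^{-b^2\ell/2}\le\varepsilon/4$. Since $\sigma\sqrt\ell\le1$, it suffices to retain the lattice points in $[-2-b,2+b]^d$. There are at most $C_d(\omega\ell)^{d/2}$ of them.

**Part (b).** Suppose there are $N$ paths and $N$ tilts such that the matrix $P$ with rows $p_\eta$ has all singular values at least $\sqrt\varepsilon$. Fix a list with average error at most $\varepsilon$. Then $N'\ge N/2$ rows have error at most $2\varepsilon$, and so lie within Euclidean distance $4\varepsilon$ of the span of the list. The matrix formed by these rows also has all singular values at least $\sqrt\varepsilon$. The Eckart–Young theorem gives $(N'-S)\varepsilon\le16N'\varepsilon^2$, whence $S\ge N/4$.

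We use a product prior on $\{0,\dots,n\}^d$, features $s(m)=m$, and tilts in $\{0,1/v,\dots,n/v\}^d$. The spread is $dn^2/v$, the number of paths is $N=(n+1)^d$, and $P=P_1^{\otimes d}$. It remains to arrange that $\|P_1^{-1}\|\le e^{\ell/(2d)}$.

First take $v=\ell/(\pi^2d)$, $n=\lfloor\sqrt{\omega v/d}\rfloor$, and coordinate prior proportional to $e^{-j^2/(2v)}$. Then $P_1$ is the row normalization of the Toeplitz matrix $(e^{-(i-j)^2/(2v)})$. The symbol of this matrix is
$$f(t)=\sqrt{2\pi v}\sum_{j\in\mathbb Z}e^{-v(t+2\pi j)^2/2}\ \ge\ e^{-vt^2/2}f(0),\qquad|t|\le\pi,$$
where the inequality follows by pairing $j$ with $-j$. The eigenvalues are at least $\min f$, and the row sums are at most $f(0)$. Hence $\|P_1^{-1}\|\le e^{\pi^2v/2}=e^{\ell/(2d)}$. We conclude that $S\ge\frac14(\sqrt{\omega\ell}/(\pi d))^d$, which proves (b) when $\ell/\omega$ is bounded in terms of $d$.

Otherwise take $n=\lfloor c_d\ell/\log(e+\ell/\omega)\rfloor$, $v=dn^2/\omega$, and the uniform prior. We may assume that $\ell/\omega$ is large enough to give $n\ge\omega$. Now $P_1$ is the row normalization of a Vandermonde matrix with nodes $x_i=e^{i/v}\in[1,e]$, and $|x_i-x_j|\ge|i-j|/v$. The columns of the inverse Vandermonde matrix are the coefficient vectors of the Lagrange polynomials. Their $\ell_1$ norms are at most
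$$\frac{(4v)^n}{i!\,(n-i)!}\le\Big(\frac{8edn}{\omega}\Big)^n .$$
The row sums are at most $(n+1)e^\omega\le e^{2n}$. Therefore $\|P_1^{-1}\|\le(Cdn/\omega)^n$, which is at most $e^{\ell/(2d)}$ for small $c_d$. In this regime $k\le C\ell/\log(e+\ell/\omega)$, so (b) follows.

**Part (c).** Take the uniform prior on $[0,1]^d$ and $\Theta=\{0,e_1,\dots,e_d\}$. The vector $U=(\rho_{e_1},\dots,\rho_{e_d})$ has Lebesgue density at most $2^d$, and $\mathbb E[U\mid\mathcal F]$ takes at most $S+1$ values. Thus
$$p_0\big(\|U-\mathbb E[U\mid\mathcal F]\|_\infty\le t\big)\le(S+1)(4t)^d .$$
Choose $t$ so that the right side equals $1/2$. Summing Equation 4 over the $d$ nonzero tilts gives $t/2\le4d\varepsilon$. Hence $S+1\ge\frac12(32d\varepsilon)^{-d}$. □

### B.3 PROOF OF THEOREM 3

For $t>0$, the definition of $\varphi$ gives
$$\frac1{\varphi'(t)}=\min_{0<z\le1/2}\Big(z+\frac tz\Big).\tag{5}$$
So $\varphi$ is increasing and concave, with $\varphi'(t)\le1/(2\sqrt t)$. We also have $\varphi'(t)\le1/\sqrt{3t(1+t)}$. This is immediate for $t\le\frac14$, and for $t\ge\frac14$ it is equivalent to $(t-\frac12)^2\ge0$. Integrating these two bounds proves the second inequality in Equation 3.

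For the first inequality, we start with finite alphabets. We choose a law that violates the inequality as much as possible, and show that a weak Gaussian observation increases the violation.

**A maximizer exists.** Fix two finite alphabets. Let $\mathcal E$ be the set of joint laws $\mu$ whose support is a rectangle on which
$$\log\mu(x,y)=f(x)+g(y)+\kappa(x,y),\qquad\operatorname{rank}\kappa\le d .$$
Write $\bar\mu$ for the product of the marginals and $J(\mu)=\mathrm{KL}(\mu\|\bar\mu)+\mathrm{KL}(\bar\mu\|\mu)$. For $\mu\in\mathcal E$, the terms depending on one variable cancel, leaving
$$J(\mu)=\mathbb E_\mu\kappa-\mathbb E_{\bar\mu}\kappa .\tag{6}$$

The function $J$ is lower semicontinuous, and its sublevel sets in $\mathcal E$ are compact. Indeed, a limit $\mu$ with finite $J$ has the same support as $\bar\mu$, which is a rectangle. Fix $(x_0,y_0)$ in that rectangle. On the rectangle, the matrix $\log\frac{\mu(x,y)\mu(x_0,y_0)}{\mu(x,y_0)\mu(x_0,y)}$ is a limit of matrices of rank at most $d$, so $\mu\in\mathcal E$.

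Next write $\mathsf C(\mu)=H(\mu)-F(\mu)$. Here $H$ is entropy, and $F(\mu)$ is the supremum of the average entropy over decompositions of $\mu$ into product laws. The function $F$ is nonnegative and concave. If $\mu_n\to\mu$, then $\mu_n=(1-t_n)\mu+t_n\mu_n'$ for some laws $\mu_n'$ and some $t_n\to0$. Hence $F(\mu_n)\ge(1-t_n)F(\mu)$, and $\mathsf C$ is bounded and upper semicontinuous.

Put $\Phi(t)=d\varphi(t/d)$. If $\mathsf C\le\Phi(J)$ fails on $\mathcal E$, then
$$\Psi=\mathsf C-\lambda\,\Phi(J)$$
is positive somewhere for some $\lambda>1$. Since $\Phi$ is unbounded, the preceding facts show that $\Psi$ attains a positive maximum at some $\mu\in\mathcal E$. At this law $J>0$, because product laws have $\mathsf C=0$.

**Choosing a direction.** Write $\kappa$ as a sum of at most $d$ products and center the factors under $\mu$. This only changes $f$ and $g$. The centered factors span spaces of functions of $x$ and of $y$, each of dimension at most $d$. By the singular value decomposition, these spaces have orthonormal bases $(u_j)$ and $(v_l)$ in $L^2(\mu)$ with
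$$\mathbb E_\mu[u_jv_l]=\gamma_j\mathbf 1\{j=l\},\qquad0\le\gamma_j\le1 .$$
In these bases, write $\kappa=\sum_{j,l}B_{jl}u_jv_l$. Equation 6 becomes $J=\sum_jB_{jj}\gamma_j$. Choose $i$ with $B_{ii}\gamma_i\ge J/d$, and put $\gamma=\gamma_i>0$ and $h=u_i+v_i$. Then
$$\operatorname{Var}h=2(1+\gamma),\qquad\operatorname{Cov}(u_j,h)=(1+\gamma)\mathbf 1\{j=i\},\qquad\operatorname{Cov}(v_l,h)=(1+\gamma)\mathbf 1\{l=i\}.$$

**One observation.** Observe $\xi=\sqrt\delta\,h(X,Y)+Z$, with $Z$ an independent standard normal. The posterior is
$$\mu_\xi\propto\mu\exp(\sqrt\delta\,\xi h-\delta h^2/2).$$
Its interaction is $\kappa-\delta u_iv_i$. Only the entry $B_{ii}$ has changed, so $\mu_\xi\in\mathcal E$. Concavity of $F$ and the Gaussian channel bound give
$$\mathsf C(\mu)-\mathbb E\,\mathsf C(\mu_\xi)\le I(\xi;X,Y)\le\tfrac12\log(1+\delta\operatorname{Var}h)\le\delta(1+\gamma).\tag{7}$$

For any function $u$ of $(X,Y)$, its mean under the tilt $\exp(ah-bh^2/2)$ has bounded first and second derivatives in $(a,b)\in\mathbb R^2$. Consequently
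$$\mathbb E[u\mid\xi]=\mathbb Eu+\sqrt\delta\,\xi\operatorname{Cov}(u,h)+O(\delta(1+\xi^2)).$$
The law of total covariance now yields
$$\mathbb E\operatorname{Cov}(u_j,v_l\mid\xi)=\gamma_j\mathbf 1\{j=l\}-\delta(1+\gamma)^2\mathbf 1\{j=l=i\}+O(\delta^{3/2}).$$
Applying Equation 6 to the posterior gives
$$\mathbb E\,J(\mu_\xi)=J-\delta\big[\gamma+B_{ii}(1+\gamma)^2\big]+O(\delta^{3/2}).$$
Set $z=\gamma/(1+\gamma)\in(0,\frac12]$. By the choice of $i$ and Equation 5, the bracket is at least
$$(1+\gamma)\Big(z+\frac{J/d}{z}\Big)\ge\frac{1+\gamma}{\Phi'(J)} .$$
Jensen's inequality therefore gives $\mathbb E\,\Phi(J(\mu_\xi))\le\Phi(J)-\delta(1+\gamma)+o(\delta)$. Together with Equation 7, this shows that
$$\mathbb E\,\Psi(\mu_\xi)\ge\Psi(\mu)+(\lambda-1)(1+\gamma)\delta-o(\delta).$$
For small $\delta$, this contradicts maximality. The theorem follows for finitely supported laws.

**General laws.** Restrict $\alpha$ and $\beta$ to a large box, push them onto a fine grid, and renormalize. This gives finitely supported laws $\mu_n$ of the same form that converge weakly to $\mu$. Since second moments are finite, the boxes and grids can be chosen so that $J(\mu_n)\to J$.

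Choose mixing laws $\Lambda_n$ over product measures, with mean $\mu_n$, such that
$$\int\mathrm{KL}(Q\|\mu_n)\,\Lambda_n(dQ)\le\Phi(J(\mu_n))+1/n .$$
Their means are tight, so the $\Lambda_n$ are tight. Any limit point $\Lambda$ is supported on product measures and has mean $\mu$. Joint lower semicontinuity of KL divergence gives $\int\mathrm{KL}(Q\|\mu)\,\Lambda(dQ)\le\Phi(J)$. This integral is $I(W;X,Y)$ when $W\sim\Lambda$ and $(X,Y)$ is drawn from the product measure $W$. □

### B.4 PROOF OF THEOREM 4

**Part (a).** Put $\sigma^2=R/r$. The weight $e^{\eta^\top W}$ factors into a tilt of $M$ and a tilt of $Z$. Under $\widetilde P$ we therefore have $M\sim p_\eta$ and $W=s+\sigma^2\eta+\sigma Z'$, with $Z'$ an independent standard normal vector. Equation 1 is exact by Lemma 5.

Write $f$ and $\widetilde f$ for densities of $W$ under the training law and under $\widetilde P$. All these densities are positive. Conditionally on $D$, apply Lemma 6 with
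$$\pi=T_1(\cdot\mid D),\qquad p=p_\eta(\cdot\mid x,D),\qquad G=\frac{\widetilde f(W\mid D,y)}{f(W\mid D)} .$$
The measure $G(w,\cdot)\,p$ is proportional to $e^{\eta^\top w}T_2(\cdot\mid x,D,w)$, with a factor that does not depend on $w$. The mixture in the lemma is thus Equation 2.

Let $g$ be the $\mathcal N(\sigma^2\eta,\sigma^2I_d)$ density, and factor
$$G=\frac{\widetilde f(W\mid D,y)}{\widetilde f(W\mid M)}\cdot\frac{g(W)}{\widetilde f(W)}\cdot\frac{f(W)}{f(W\mid D)}\cdot\frac{\widetilde f(W\mid M)\,\widetilde f(W)}{g(W)\,f(W)} .$$
Each of the first three factors has mean 1 under $\widetilde P$, so each exceeds $e^\ell$ with probability at most $\varepsilon$. The logarithm of the last factor is
$$\frac{|s|^2}{2\sigma^2}+\frac{\sigma^2|\eta|^2}2+\log\rho_\eta(M)+\Big(\frac s\sigma+\sigma\eta\Big)^{\!\top}Z' .$$
When $|s|\le R$, the coefficient of $Z'$ has norm at most $2\sqrt{rR}$. Outside an event of probability $2\varepsilon$, this logarithm is therefore at most $rR+L+\sqrt{8rR\ell}$. Take $\tau=rR+L+\sqrt{8rR\ell}+3\ell$ and average Lemma 6 over $D$. The error is at most $2\cdot5\varepsilon+\varepsilon$.

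**Part (b), achievability.** For the Gaussian family, part (a) applies with
$$R=\sqrt d+r+\sqrt{2\log(2/\varepsilon)},\qquad L=r^2/2+r\sqrt{2\log(2/\varepsilon)} .$$
With $\varepsilon=1/r$, the required value of $\log S$ is $(1+o(1))r\sqrt d$.

**Part (b), reduction of the converse.** Let $X$ have the uniform law $\pi$ on $\{\pm1\}^d$, and put $\eta=rX/\sqrt d$. In the rest of this proof, $x$ denotes a value of $X$ and densities are taken with respect to $\pi\otimes p_0$.

The true law of $(X,y)$ has density $\rho=e^{\eta^\top y-r^2/2}$. For a fixed list, the absolutely continuous part of the predicted law has density
$$q=\sum_{j\le S}m_ja_j(x)b_j(y).$$
Here $m_ja_j(x)\le1$ is the mixture weight, $\int a_j\,d\pi=1$, $\int b_j\,dp_0\le1$ and $\sum_jm_j=1$. The average error is $1-\int\min(\rho,q)$.

By the Chebyshev and Markov inequalities, the set
$$\mathcal A=\{|\eta^\top y-r^2|\le r^{3/2},\ \ q\le r\rho\}$$
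has true probability at least $1-2/r$. It therefore suffices to prove that $\int_{\mathcal A}q\to0$.

Discard the indices with $m_j<1/(rS)$. In each remaining term, discard the points with $a_j<1/r$. The total mass lost is at most $2/r$. On what remains of $\mathcal A$, each of $a_j$, $b_j$ and $a_jb_j$ is at most $e^\tau$, and $x^\top y\ge u$, where
$$\tau=\log S+\tfrac12r^2+r^{3/2}+3\log r\le(1-\theta+o(1))\,r\sqrt d,\qquad u=(r-\sqrt r)\sqrt d .$$
We must show, uniformly over sub-probability densities $a$ and $b$, that
$$\int ab\,\mathbf 1\{x^\top y\ge u;\ \ a,\,b,\,ab\le e^\tau\}\to0 .\tag{8}$$

**Part (b), bounding one component.** Both $\pi$ and $p_0$ are 1-sub-Gaussian. For a subspace $V$ of dimension $i$ and $t\in(0,1)$, Gaussian linearization gives, under either law,
$$\mathbb E\exp\{(1-t)|x_V|^2/2\}\le t^{-i/2},\tag{9}$$
where $x_V$ is the projection onto $V$.

Let $\alpha=a\mathbf 1\{a\le e^\tau\}\pi$ and $\beta=b\mathbf 1\{b\le e^\tau\}p_0$. Equation 9 with $t=\frac12$ gives
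$$\alpha(|x_V|^2>z)\le\min\{1,\ e^\tau2^{i/2}e^{-z/4}\}.$$
Integrating over $z$ yields $\int|x_V|^2d\alpha\le4\tau+6i$. The $i$th largest eigenvalue of the second-moment matrix of $\alpha$ is therefore at most $6+4\tau/i$. The same holds for $\beta$.

Now let $V$ be spanned by the top $\lceil r\rceil$ eigenvectors of both matrices. Cauchy–Schwarz for the Frobenius inner product gives
$$\int(x_{V^\perp}^\top y_{V^\perp})^2\,d\alpha\,d\beta\le\sum_{\lceil r\rceil<i\le d}(6+4\tau/i)^2\le72d+32\tau^2/r=O(rd)=o(u^2).$$
Set $t=\theta/4$. The region $x_{V^\perp}^\top y_{V^\perp}\ge tu$ thus contributes $o(1)$ to Equation 8.

On the rest of the domain of integration, $(|x_V|^2+|y_V|^2)/2\ge x_V^\top y_V\ge(1-t)u$. Using $ab\le e^\tau$ and Equation 9, this part contributes at most
$$e^\tau\,t^{-2\lceil r\rceil}\,e^{-(1-t)^2u}.$$
This tends to zero because $(1-t)^2\ge1-\theta/2$. □

### B.5 PROOF OF THEOREM 2

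**Part (a), a finite set of tilts.** Put $a=\varepsilon/16$ and $B=\exp\{2(\Delta+1)/a\}$. We use the elementary bound $\mathbb E_P\log_+(dP/dQ)\le\mathrm{KL}(P\|Q)+1$. Since $0\in\Theta$, it gives $p_\eta(\rho_\eta>B)\le a/2$.

Haussler (1995) shows that a $[0,1]$-valued class of pseudo-dimension at most $v$ has $t$-packing number at most $e(v+1)(2e/t)^v$ in $L^1$ of any probability law. The functions $\min(\rho_\eta,B)/B$ are obtained by applying one nondecreasing map to members of a vector space of dimension at most $d+1$. Their pseudo-dimension is therefore at most $d+1$.

Take a maximal packing with $t=a/B$. This gives a finite $\Theta_0\subset\Theta$ such that every allowed prior is within total variation $a$ of one indexed by $\Theta_0$, and $\log|\Theta_0|\le Cd\Delta/a$.

**Part (a), covering the tilts.** Let $\eta$ be uniform on a nonempty $\Theta'\subset\Theta_0$, and draw $M\sim p_\eta$. The pair $(\eta,s(M))$ satisfies the hypotheses of Theorem 3. If $\eta'$ is an independent copy of $\eta$, then
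$$J=\mathbb E\big[(\eta-\eta')^\top s(M)\big]=\mathbb E\,\mathrm{KL}(p_\eta\|p_{\eta'})\le\Delta .$$
Hence some variable $U$ makes $\eta$ and $s(M)$ conditionally independent, with $I(U;\eta,s(M))\le C\Gamma$.

The law of $M$ given $s(M)$ does not depend on $\eta$. Drawing $M$ from this law, independently of $U$, preserves both the conditional independence and the mutual information. Let $\nu_u$ be the law of $M$ given $U=u$. Since the information is finite, $\nu_U\ll p_0$ almost surely.

For each $\eta$, apply Lemma 6 with $\pi$ the law of $U$, $p=p_\eta$, and $G=dP(u\mid\eta,m)/d\pi$. Use the same draws $U_1,\dots,U_S$ for every $\eta$. By conditional independence, $G(u,\cdot)\,p_\eta$ is a multiple of $\nu_u$. Thus each $p_\eta$ is approximated by a mixture of $\nu_{U_1},\dots,\nu_{U_S}$.

Take $\tau=(C\Gamma+1)/a$ and $S=\lceil e^\tau/a^2\rceil$. By Markov's inequality, the event $G>e^\tau$ has probability at most $a$ on average over $\eta$. The average approximation error is therefore at most $3a$. It follows that some list approximates at least half of $\Theta'$ to within $6a$.

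Repeat this on the remaining tilts. After at most $1+\log_2|\Theta_0|$ rounds, we have laws $\nu_1,\dots,\nu_K$ whose convex hull is within $7a$ of every allowed prior, where
$$\log K\le C\Gamma/a+C\log(d\Delta/a).$$
Bernoulli's inequality gives $\Gamma\ge\log(1+\sqrt{d\Delta})$. Hence $\log(K+1)\le C\Gamma/\varepsilon$ after enlarging $C$.

**Part (a), constructing the label.** At a further cost $a$ in total variation, replace each $\nu_j$ by a law with bounded density $f_j$ with respect to $p_0$. Choose $b>0$ with $b\sum_jf_j\le1$. Given $M$, set $W=j$ with probability $bf_j(M)$, and set $W=0$ otherwise. The training law of $M$ given $W=j$ is then $\nu_j$.

Give the value $0$ weight zero, and give the other values their mixture coefficients. Then $\mathrm{TV}(p_\eta,\widetilde p)\le8a$, and Lemma 5 bounds the error by $16a=\varepsilon$.

**Part (b).** Theorem 4(b) with $\theta=\frac12$ provides an absolute $r_0\ge1$ with the following property. If $r_0\le r\le\sqrt d/r_0$, then error below $\frac12$ requires $\log S>r\sqrt d/2$. Choose $\Delta_0$ so that $r\ge64r_0^2$. There are three cases.

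1. If $r\le\sqrt d/r_0$, the property applies directly, and $\Gamma\le\sqrt2\,r\sqrt d$.
2. If $\sqrt d/r_0<r<64\sqrt d$, then $\sqrt d>r_0^2$. Restricting to tilts of norm at most $\sqrt d/r_0$ gives $\log S>d/(2r_0)\ge c\Gamma$.
3. If $r\ge64\sqrt d$, choose $N\ge(r/(4\sqrt d))^d$ tilts at mutual distance at least $4\sqrt d$. The open balls of radius $2\sqrt d$ around them are disjoint, and each has probability at least $\frac34$ under its own tilt. If the average error is below $\frac12$, the masses that the predictions assign to their own balls sum to at least $N/4$. Each member of the list contributes at most 1 to this sum. Thus $S\ge N/4\ge(r/(16\sqrt d))^d$, and $\log S\ge c\Gamma$.

**Part (c).** Let $\eta$ be uniform on $\{\pm1/\sqrt d\}^d$. Work under $p_0$, and use a bar for conditional expectation given the partition $\mathcal F$ of Equation 4. With $u=\eta^\top M$ and $\rho=e^{u-1/2}$, we have $\|\rho\|_2=\sqrt e$ and $\mathbb Eu^4=3$. Cauchy–Schwarz gives
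$$1=\mathbb E[u\rho]=\mathbb E[\bar u\rho]+\mathbb E[u(\rho-\bar\rho)]\le\sqrt e\,\|\bar u\|_2+(3e)^{1/4}\|\rho-\bar\rho\|_1^{1/2}.$$

For any event $E$ of positive probability, Jensen's inequality applied to the Gaussian moment generating function gives $|\mathbb E[M\mid E]|^2\le2\log(1/p_0(E))$. Summing over the cells of $\mathcal F$ yields $\mathbb E|\bar M|^2\le2\log(S+1)$. The average of $\|\bar u\|_2^2$ over $\eta$ is therefore at most $2\log(S+1)/d$.

By Equation 4, the average of $\|\rho-\bar\rho\|_1$ is at most $4/50$. Averaging the display over $\eta$ gives
$$1\le\sqrt{2e\log(S+1)/d}+\tfrac12 .$$
Hence $\log(S+1)\ge d/(8e)\ge d/22$. □
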